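# Online dispatch under strict ramp limits with a reserve overhead independent of fleet size

Claude

*Autonomous unpublished manuscript*

**Keywords:** energy systems; learning-augmented algorithms; online algorithms; price of causality; ramp limits

#### Abstract

Under strict ramp limits, demand that generators could serve in hindsight may be impossible to serve in real time, so an operator must hold extra reserve. We bound how much. For units with symmetric capacity and ramp reserves, coupled by $m$ linear balance constraints, we give a causal linear filter that serves every imbalance using $O(m^2)$ times the reserve needed in hindsight. This bound does not depend on the number of units, their sizes and speeds, or the horizon. No online policy can guarantee a factor below $m/6$ on all fleets, even with a fixed lookahead window. With $n$ units, the filter's factor is also $O(m\log 2n)$, which is optimal among linear policies up to the logarithm. As an application, we robustify an arbitrary machine-learned dispatcher while meeting all ramp limits, provided the reserve covers the forecast error by this factor and per-round costs have bounded range.

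#### Impact Statement

Reserve sized with perfect foresight can be inadequate in real time. In a linear model with symmetric reserves, we show that the worst-case shortfall is governed by the number of commodities and monitored lines, however large or diverse the fleet. A filter designed by one linear program can then keep machine-learned dispatch feasible.

## 1. Introduction

As renewable generation grows, dispatchable units must absorb larger forecast errors. These units differ widely in speed, and they are often coupled in several ways. A cogeneration plant balances both electricity and steam, and a transmission system must also respect line limits. Ramp limits make decisions hard to undo, since a slow unit sent the wrong way cannot return when the next error arrives.

Learning-augmented algorithms combine a machine-learned (ML) policy with a baseline and bound the resulting cost in terms of both (Antoniadis et al., 2020; Christianson et al., 2023). Christianson et al. (2025) apply this idea to cogeneration with their algorithm RobustML. It accounts for ramping costs, and its authors leave strict ramp limits and larger fleets to future work. Chen (2024) studies learning-augmented algorithms with ramp and feasibility constraints. Strict limits raise a question that precedes any comparison of costs, because the baseline itself may become infeasible: *how much more capacity and ramping does an online operator need than a clairvoyant one?*

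Feasibility in hindsight is known not to imply feasibility online. Multistage robust methods address this for a given system and uncertainty set, often with affine policies (Christianson et al., 2022; Lorca et al., 2016; Zhao et al., 2020). Markets also use ramp products, which check ramping capability over selected durations (Zhang et al., 2026). The work closest to ours is that of Li et al. (2019), who define the *price of causality* as the ratio of causal to clairvoyant procurement cost. For one commodity, they compute it in special cases and bound it instance by instance through linear programs. We are not aware of a bound for several balance constraints that holds uniformly over ramp-limited fleets.

### 1.1. Contributions

Our results concern linear balance constraints and reserves that are the same upward and downward.

*First*, we give a linear time-invariant policy, RampFilter, that needs $O(m\cdot\min\{m,\log 2n\})$ times the clairvoyant reserve for $n$ units and $m$ constraints (Theorem 3.1). It needs no lookahead or uncertainty set. A constant factor therefore suffices for every electricity and steam system in this model, and for every fleet attached to a fixed linearized network.

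*Second*, we prove that the worst-case factor is at least $m/6$ for arbitrary online policies (Theorem 4.1). The price of causality is thus polynomial in $m$, with an exponent between one and two that we do not determine. Linear policies need a factor $\Omega(m)$ already with $2m$ units.

*Third*, we extend the guarantee of RobustML to strict ramp limits, assuming sufficient reserve and per-round costs of bounded range (Theorem 3.2). Feasibility holds whatever the two input algorithms do. Costs are compared with filtered versions of these algorithms, which equal the originals when those are feasible with a margin.

## 2. Model and Preliminaries

There are $n$ scalar controls, which we call units, and a matrix $A\in\mathbb R^{m\times n}$ of rank $m$. Starting from a dispatch $x_0$ within the capacity limits, the operator observes a demand $d_t\in\mathbb R^m$ at each time $t=1,\dots,T$ and chooses $x_t$ subject to

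$$Ax_t=d_t,\qquad \underline x_i\le x_{t,i}\le\overline x_i,\qquad |x_{t,i}-x_{t-1,i}|\le R_i. \tag{2.1}$$

Round $t$ costs $f_t(x_t)+\|x_t-x_{t-1}\|$, where $f_t\ge0$ is revealed with $d_t$ and need not be convex. Cogeneration has $m=2$. A monitored line in a linearized network adds one row and one slack unit, which represents its flow.

A schedule $s_1,\dots,s_T$, with $s_0=x_0$, is known in advance. The *imbalance* is $e_t=d_t-As_t$. Unit $i$ holds a capacity reserve $c_i>0$ and a ramp reserve $r_i>0$. We assume $r_i\le2c_i$, since a larger value imposes no constraint, and we call $(A,c,r)$ a *fleet*. A response $u$ *balances* $e$ if $Au_t=e_t$ for all $t$. Both $e_t$ and $u_t$ are zero for $t\le0$. The multiple of the reserve used by $u$, and the least multiple needed in hindsight, are

$$\|u\|_{\rm res}=\max_{t,i}\max\left\{\frac{|u_{t,i}|}{c_i},\frac{|u_{t,i}-u_{t-1,i}|}{r_i}\right\},\qquad \mathrm{OPT}(e)=\min\{\|u\|_{\rm res}:u\text{ balances }e\}.$$

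An online policy with lookahead $w\ge0$ knows the fleet and chooses $u_t$ from $e_1,\dots,e_{t+w}$. It has *reserve factor* $K$ if it balances every $e$ with $\mathrm{OPT}(e)\le1$ by a response with $\|u\|_{\rm res}\le K$.

We also use a benchmark that looks only at pairs of times. Define

$$Z(h)=\{Az:\ |z_i|\le\min\{2c_i,hr_i\}\text{ for all }i\},$$

and let $\sigma(e)$ be the least $\sigma\ge0$ such that $e_t-e_{t-h}\in\sigma Z(h)$ for all $t\le T$ and $h\ge1$. Taking $z$ proportional to $u_t-u_{t-h}$ shows that $\sigma(e)\le\mathrm{OPT}(e)$.

Finally, unit $i$ crosses its reserve range in time $\tau_i=2c_i/r_i\ge1$. Its *speed class* is $\kappa_i=\lfloor\log_2\tau_i\rfloor$. Let $L=\max_i\kappa_i$, let $\ell\le\min\{n,L+1\}$ be the number of nonempty classes, and set

$$\omega_i(k)=\max\{1,2^{\kappa_i-k}\}.$$

## 3. Algorithms

### 3.1. Serving the imbalance

Algorithm 1 assigns participation factors $Q_k$ to each time scale $2^k$. Splitting an imbalance into frequency bands is a familiar engineering device (e.g., Bitaraf et al., 2015). If the bands are treated separately, however, a unit needs reserve for every band it serves. We instead choose all the factors jointly and charge each unit for the *changes* in its participation between scales.

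With $V=A\operatorname{diag}(c)$, define

$$\Lambda_{ij}(Q)=\frac{\omega_i(0)}{\omega_j(0)}|(Q_0V)_{ij}|+|(Q_LV)_{ij}|+\sum_{k=0}^{L-1}\frac{\omega_i(k)}{\omega_j(k)}\big|((Q_{k+1}-Q_k)V)_{ij}\big|. \tag{3.1}$$

> **Algorithm 1: RampFilter.**
>
> 1. Before operation, choose $Q_0,\dots,Q_L\in\mathbb R^{n\times m}$ to minimize $K=4\max_i\sum_j\Lambda_{ij}(Q)$ subject to $VQ_k=I$ for all $k$.
> 2. At time $t$, form the moving averages $\bar e_t^{\,k}=2^{-k}\sum_{h=0}^{2^k-1}e_{t-h}$ and output
> $$u_t=\operatorname{diag}(c)\Big(Q_0e_t+\sum_{k=0}^{L-1}(Q_{k+1}-Q_k)\,\bar e_t^{\,k+1}\Big).$$

Step 1 is a linear program of size polynomial in $n$ and $L$. Step 2 takes $O(nm(L+1))$ arithmetic operations. Our main result is the following.

**Theorem 3.1.** *There is an absolute constant $C$ such that, for every fleet, the value $K$ in Algorithm 1 satisfies*

$$K\le C\,m\cdot\min\{m,\ 1+\ln\ell\}.$$

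*For every horizon and every imbalance $e$, the output balances $e$ and satisfies*

$$\|u\|_{\rm res}\le K\sigma(e)\le K\cdot\mathrm{OPT}(e).$$

We prove this in Section 6. Duality reduces the problem to a weighted average over units, for which we take each $Q_k$ to be a least-squares allocation. The changes between consecutive allocations are governed by two monotone sequences of $m\times m$ matrices, and this makes their total independent of $L$.

Theorem 3.1 has two immediate consequences. If a reserve covers an arbitrary set of imbalances in hindsight, then $K$ times that reserve covers it causally. Under linear prices, the price of causality of Li et al. (2019) is therefore $O(m^2)$ for these resources, and linear policies are $O(m^2)$-approximate for the procurement problem.

In addition, checks on pairs of times suffice for real-time feasibility up to the factor $K$. For one commodity and with hindsight, the inequality $\mathrm{OPT}\le O(1)\sigma$ is a form of the $K$-divisibility theorem of interpolation theory (Brudnyi & Krugljak, 1991). Theorem 3.1 gives a causal, vector-valued version for bounded Lipschitz signals.

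### 3.2. Using a machine-learned dispatcher

All dispatch trajectories start at $x_0$. A trajectory has *margin* $\lambda$ if, for $t\ge1$, it obeys the limits in (2.1) with both capacity bounds tightened by $\lambda c_i$ and the ramp limit tightened by $\lambda r_i$. Let $\mathcal Y$ be the polytope of trajectories $y$ with margin 2 and $Ay_t=As_t$ for all $t$. It is known in advance.

Suppose that, for each $t$, the cost $f_t(x)+\|x-x'\|$ varies by at most $B$ over pairs $x,x'$ within the capacity limits with $Ax=d_t$. Set

$$W=\big\lceil\max_i(\overline x_i-\underline x_i)/r_i\big\rceil,\qquad \Delta=WB.$$

Algorithm 2 receives decisions $a^1_t$ from an ML algorithm and $a^2_t$ from a baseline.

> **Algorithm 2: RampML($\epsilon,\delta$).** Start with $N=0$ and $j_t=1$ for $t\le0$. At each time $t$:
>
> 1. Obtain $u_t$ from RampFilter.
> 2. For $j=1,2$, let $y^j_t$ be the point nearest to $a^j_t-u_t$ such that $y^j_1,\dots,y^j_t$ extends to a trajectory in $\mathcal Y$. Set $x^j_t=y^j_t+u_t$, and let $C_j(t)$ be the cost of $x^j$ through time $t$.
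> 3. If $C_2(t)\ge\delta C_1(t)$, set $j_t=1$. Otherwise, if $j_{t-1}=1$ and $\epsilon C_1(t)\ge2\Delta(N+1)$, set $j_t=2$ and increment $N$. In all other cases set $j_t=j_{t-1}$.
> 4. Let $\lambda_t$ be the fraction of $j_{t-W+1},\dots,j_t$ equal to 1. Output $x_t=\lambda_tx^1_t+(1-\lambda_t)x^2_t$.

**Theorem 3.2.** *Let $\epsilon,\delta>0$. Assume that the schedule has margin 2, that $\sigma(e)\le1/K$, and that the cost bound $B$ holds. For arbitrary $a^1$ and $a^2$, RampML satisfies (2.1) and has cost at most*

$$\min\left\{(1+\epsilon+\delta)\,C_1(T),\ \Big(1+\frac{1+\epsilon}{\delta}\Big)C_2(T)+\Big(1+\frac2\epsilon\Big)\Delta\right\}.$$

*If $a^j$ meets demand and has margin 3 throughout the horizon, then $x^j=a^j$, so $C_j(T)$ is that algorithm's own cost.*

The proof is in Section 7. The bound has the form obtained for RobustML, with the fleet-dependent quantity $\Delta$ in place of the diameter, and step 3 adapts RobustML's switching rule. Step 2 follows the ideas of tube MPC and predictive safety filters (Langson et al., 2004; Wabersich & Zeilinger, 2021). The new ingredient is Theorem 3.1, which supplies a tube within a factor $K$ of the reserve needed in hindsight.

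## 4. Lower Bounds and Discussion

The dependence on $m$ cannot be removed.

**Theorem 4.1.** *Fix $m\ge1$ and a lookahead $w\ge0$.*

*(a) For every $K<m/6$, there are a fleet with $m$ constraints and a horizon on which no online policy with lookahead $w$ has reserve factor $K$.*

*(b) If $m$ is a power of two, the same holds for linear policies and every $K<m$, using a fleet of $2m$ units.*

We prove this in Section 8. Adding units that each have their own constraint extends (b) to all $m$ at the loss of a factor of two. Part (a) also covers randomized policies that succeed with probability one, since their mean response is a deterministic policy with the same factor.

Untrusted predictions cannot help in the worst case, because an algorithm together with a fixed predictor is another online policy. In particular, take $s=0$, capacity limits $\pm2c$, and ramp limits $2r$. Part (a) shows that no algorithm can guarantee feasibility on all fleets if the hypothesis $\sigma(e)\le1/K$ in Theorem 3.2 is replaced by $\mathrm{OPT}(e)\le13/m$.

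These are extreme instances. Their speeds are widely separated, their slow units are slow relative to $w$, and part (a) uses $m^{O(m)}$ units. We have also not optimized the constant $C$, which our proof leaves large. For a particular plant, Algorithm 1 computes a valid factor directly.

## 5. Conclusions

For linear balance constraints and symmetric reserves, the worst-case overhead of dispatching online under strict ramp limits lies between $m/6$ and $O(m^2)$. A time-invariant linear filter attains the upper bound for every fleet. With sufficient reserve, it allows an untrusted ML dispatcher to be used without violating any limit.

The main remaining question is the exact order in $m$. It would also be valuable to treat asymmetric reserves, energy-limited storage and commitment decisions, and to measure $K$ on real systems.

## 6. Proof of Theorem 3.1

Rescale the units so that $c_i=1$ and $r_i=2/\tau_i$. Then $A=V$, with columns $v_i$. In this section $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_F$ is the Frobenius norm.

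### 6.1. The response is bounded by $K\sigma(e)$

Since $VQ_k=I$ for all $k$, we have $Vu_t=e_t$. Rearranging the output gives

$$u_t=Q_Le_t-\sum_{k<L}(Q_{k+1}-Q_k)(e_t-\bar e_t^{\,k+1}), \tag{6.1}$$

$$u_t-u_{t-1}=Q_0(e_t-e_{t-1})+\sum_{k<L}2^{-k-1}(Q_{k+1}-Q_k)(e_t-e_{t-2^{k+1}}). \tag{6.2}$$

If $h\le2^{k+1}$, or if $k=L$ and $h$ is arbitrary, then $\min\{2,hr_j\}\le4/\omega_j(k)$. In these cases $e_t-e_{t-h}=Vz$ for some $z$ with $|z_j|\le4\sigma(e)/\omega_j(k)$. By averaging, $e_t-\bar e_t^{\,k+1}$ has such a representation. So does $e_t=e_t-e_0$, with $k=L$.

Equation (6.1) now gives $|u_{t,i}|\le4\sigma(e)\sum_j\Lambda_{ij}$. Since $1/r_i\le2^{\kappa_i}=\omega_i(0)$ and $2^{\kappa_i-k-1}\le\omega_i(k)$, equation (6.2) gives the same bound for $|u_{t,i}-u_{t-1,i}|/r_i$. Thus $\|u\|_{\rm res}\le K\sigma(e)$, and it remains to bound $K$.

### 6.2. A Hardy-type inequality

Set $\Gamma=m\cdot\min\{16m,1+\ln2\ell\}$. The next lemma is of a known type: see Rychkov (2020) and "Hardy's inequalities with matrix weights" (2026) for related inequalities. Its first half uses the antidiagonal argument that bounds peak gain by Hankel singular values (Boyd & Doyle, 1987; Glover et al., 1988). We prove the form we need.

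**Lemma 6.1.** *Let vectors $a_i\in\mathbb R^m$ have classes $\kappa_i\in\{0,\dots,L\}$, and let $D_0,\dots,D_{L-1}\succeq0$. Suppose that for each $k<L$ there is $G_k\succ0$ with*

$$\sum_{\kappa_i\le k}a_ia_i^\top\preceq G_k,\qquad \sum_{l\ge k}D_l\preceq G_k^{-1}.$$

*Let $\rho_i>0$ satisfy $\sum_i\rho_i^2=2$, and suppose $\phi_k^2:=\sum_{\kappa_i=k}\rho_i^2\ge1/\ell$ for every nonempty class. Then the numbers $\alpha_k=\sum_{\kappa_i\le k}\rho_i\|D_k^{1/2}a_i\|$ satisfy $\sum_k\alpha_k^2\le2\Gamma$.*

*Proof.* We may assume $L\ge1$. Take any $g_k>0$ with $\sum_kg_k^2=2$. Partition $[0,4]$ into intervals $I_i$ of length $\rho_i^2$ and $J_k$ of length $g_k^2$. Place the intervals of class 0 first, then $J_0$, then those of class 1, then $J_1$, and so on. Define $a(s)=a_i/\rho_i$ on $I_i$ and $P(t)=D_k^{1/2}/g_k$ on $J_k$, with both zero elsewhere. Then

$$\sum_kg_k\alpha_k=\iint_{s<t}\|P(t)a(s)\|\,ds\,dt=2\int_0^4\!\int_0^\infty\|P(z+h)a(z-h)\|\,dh\,dz.$$

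Fix $z$, and let $k$ be the least index for which $J_k$ extends to the right of $z$. If there is none, the inner integral is zero. Otherwise, only vectors of class at most $k$ occur to the left of $z$, and only matrices $D_l$ with $l\ge k$ occur to its right. By Cauchy–Schwarz and the hypotheses, the inner integral is at most

$$\Big(\int_{t>z}\|P(t)G_k^{1/2}\|_F^2\,dt\Big)^{1/2}\Big(\int_{s<z}\|G_k^{-1/2}a(s)\|^2\,ds\Big)^{1/2}\le m.$$

Hence $\sum_kg_k\alpha_k\le8m$ for every such $g$, which gives $\sum_k\alpha_k^2\le32m^2$.

For the other bound, put $\Phi(l,k)=\phi_l^2+\dots+\phi_k^2$. Cauchy–Schwarz gives

$$\alpha_k^2\le\Big(\sum_{\kappa_i\le k}\frac{\rho_i^2}{\Phi(\kappa_i,k)}\Big)\Big(\sum_{\kappa_i\le k}\Phi(\kappa_i,k)\,a_i^\top D_ka_i\Big).$$

In the first factor, the highest nonempty class contributes 1, and each lower class $l$ contributes at most $\ln(\Phi(l,k)/\Phi(l+1,k))$. This factor is therefore at most $1+\ln2\ell$. The second factor, summed over $k$, equals

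$$\sum_{l<L}\phi_l^2\operatorname{tr}\Big[\Big(\sum_{\kappa_i\le l}a_ia_i^\top\Big)\Big(\sum_{k\ge l}D_k\Big)\Big]\le2m.\qquad\square$$

### 6.3. Duality and least squares

Each function $\sum_j\Lambda_{ij}(Q)$ is convex and piecewise linear. By linear programming duality, there is a probability vector $\nu$ such that

$$K/4=\min_Q\sum_{i,j}\nu_i\Lambda_{ij}(Q),$$

where $Q$ ranges over the choices allowed in Algorithm 1. Obtain $\mu\ge\nu$ by adding mass $1/\ell$ to each nonempty class, divided equally among its units. Then $\rho_i=\sqrt{\mu_i}$ satisfies the conditions of Lemma 6.1. It suffices to find one feasible $Q$ with $\sum_{i,j}\mu_i\Lambda_{ij}(Q)=O(\Gamma)$.

Define

$$a_i=\frac{v_i}{\rho_i},\qquad b_i(k)=\frac{a_i}{\omega_i(k)},\qquad M_k=\sum_ib_i(k)b_i(k)^\top,\qquad H_k=M_k^{-1}.$$

The inverse exists because $V$ has rank $m$. Let row $i$ of $Q_k$ be $v_i^\top H_k/(\mu_i\omega_i(k)^2)$. Then $VQ_k=M_kH_k=I$, and

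$$\mu_i(Q_kV)_{ij}=\rho_i\rho_j\,\omega_i(k)^{-2}\,a_i^\top H_ka_j. \tag{6.3}$$

The matrix with entries $b_i(k)^\top H_kb_j(k)$ is an orthogonal projection of rank $m$, so its Frobenius norm is $\sqrt m$. By (6.3) and Cauchy–Schwarz, the first two terms of (3.1) together contribute at most $4\sqrt m$ to $\sum_{i,j}\mu_i\Lambda_{ij}$.

Call unit $i$ *fast* at scale $k$ if $\kappa_i\le k$, and *slow* otherwise. Passing from $k$ to $k+1$ leaves $b_i$ unchanged for fast units and doubles it for slow units. Hence $M_k\preceq M_{k+1}\preceq4M_k$, and

$$D_k=H_k-H_{k+1}\succeq0,\qquad E_k=4H_{k+1}-H_k\succeq0.$$

By (6.3), the scale-$k$ term of $\mu_i\Lambda_{ij}$ equals

$$\begin{cases}\rho_i\rho_j\,|b_i(k)^\top D_kb_j(k)|&\text{if $i$ is fast,}\\ \rho_i\rho_j\,|b_i(k)^\top E_kb_j(k)|&\text{if $i$ is slow.}\end{cases} \tag{6.4}$$

For fast $i$ and slow $j$, define

$$p_i(k)=\|D_k^{1/2}a_i\|,\qquad q_j(k)=\|E_k^{1/2}b_j(k)\|,$$

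$$\alpha_k=\sum_{\kappa_i\le k}\rho_ip_i(k),\qquad \beta_k=\sum_{\kappa_j>k}\rho_jq_j(k).$$

We claim that

$$\sum_{k<L}\alpha_k^2\le2\Gamma,\qquad \sum_{k<L}\beta_k^2\le2\Gamma. \tag{6.5}$$

The first bound is Lemma 6.1 with $G_k=M_k$, since the $D_l$ telescope. For the second, put $a_j'=2^{-\kappa_j}a_j$. Then $q_j(k)=\|(4^kE_k)^{1/2}a_j'\|$, and

$$\sum_{\kappa_j>k}a_j'a_j'^\top\preceq4^{-k-1}M_{k+1},\qquad \sum_{l\le k}4^lE_l=4^{k+1}H_{k+1}-H_0\preceq4^{k+1}H_{k+1}.$$

The lemma therefore applies in reverse order, with classes $L-\kappa_j$ and matrix indices $L-1-k$.

By Cauchy–Schwarz for the forms $D_k$ and $E_k$, the terms (6.4) in which both units are fast or both are slow total at most $\sum_k(\alpha_k^2+\beta_k^2)\le4\Gamma$.

### 6.4. Pairs with one fast and one slow unit

Fix $i,j$ with $\kappa_i<\kappa_j$, and write

$$\zeta_k=b_i(k)^\top H_kb_j(k),\qquad \kappa_i\le k\le\kappa_j.$$

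For $\kappa_i\le k<\kappa_j$, the terms (6.4) for $(i,j)$ and $(j,i)$ sum to

$$\rho_i\rho_j\big(|\zeta_k-\zeta_{k+1}/2|+|2\zeta_{k+1}-\zeta_k|\big).$$

Over these scales, the pair therefore contributes at most $5\rho_i\rho_j\sum_k|\zeta_k|$. We control this sum through a second-order recurrence.

At scale $k$, put $\xi_l=M_k^{-1/2}b_l(k)$. Let $F$, $U$ and $S$ be the sums of $\xi_l\xi_l^\top$ over $\kappa_l<k$, $\kappa_l=k$ and $\kappa_l>k$, respectively. Then $F+U+S=I$. Multiplying on both sides by $M_k^{-1/2}$ turns $M_{k+1}$ into $I+3S$ and $M_{k-1}$ into $(I+3F)/4$. Thus, for $k\ge1$ and $k<L$ respectively,

$$\hat D:=M_k^{1/2}D_{k-1}M_k^{1/2}=3(I-F)(I+3F)^{-1},$$

$$\hat E:=M_k^{1/2}E_kM_k^{1/2}=3(I-S)(I+3S)^{-1}.$$

In particular,

$$\tfrac34(U+S)\preceq\hat D\preceq3I,\qquad \tfrac34(U+F)\preceq\hat E\preceq3I. \tag{6.6}$$

Let $\kappa_i<k<\kappa_j$. Using $\hat E=3(I-S)-3S\hat E$ and $\hat D=3(I-F)-3\hat DF$, we obtain

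$$\begin{aligned}2\zeta_{k+1}-5\zeta_k+2\zeta_{k-1}&=b_i(k)^\top(4H_{k+1}-5H_k+H_{k-1})\,b_j(k)\\&=\xi_i^\top(\hat E+\hat D-3I)\,\xi_j\\&=3\,\xi_i^\top(U-S\hat E-\hat DF)\,\xi_j.\end{aligned}$$

Write $p=p_i(k-1)$ and $q=q_j(k)$, so that $p^2=\xi_i^\top\hat D\xi_i$ and $q^2=\xi_j^\top\hat E\xi_j$. From (6.6), together with $S^2\preceq S$ and $F^2\preceq F$, we get

$$|\xi_i^\top U\xi_j|\le\tfrac43pq,\qquad \|S\xi_i\|\,\|\hat E\xi_j\|\le2pq,\qquad \|\hat D\xi_i\|\,\|F\xi_j\|\le2pq.$$

Consequently,

$$5|\zeta_k|\le2|\zeta_{k-1}|+2|\zeta_{k+1}|+16\,p_i(k-1)q_j(k).$$

Summing over $\kappa_i<k<\kappa_j$ and moving the interior terms to the left yields

$$\sum_{k=\kappa_i}^{\kappa_j}|\zeta_k|\le3|\zeta_{\kappa_i}|+3|\zeta_{\kappa_j}|+16\sum_{\kappa_i<k<\kappa_j}p_i(k-1)q_j(k). \tag{6.7}$$

Multiply (6.7) by $\rho_i\rho_j$ and sum over pairs. By (6.5), the last term contributes at most $16\sum_k\alpha_{k-1}\beta_k\le32\Gamma$.

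For the first endpoint, work at scale $k$ and fix $j$ with $\kappa_j>k$. Cauchy–Schwarz and (6.6) give

$$\sum_{\kappa_i=k}\rho_i|\xi_i^\top\xi_j|\le\phi_k(\xi_j^\top U\xi_j)^{1/2}\le\tfrac2{\sqrt3}\,\phi_kq_j(k).$$

Hence the sum of $\rho_i\rho_j|\zeta_{\kappa_i}|$ over pairs is at most $\frac2{\sqrt3}\sum_k\phi_k\beta_k\le4\sqrt{\Gamma/3}$. For the other endpoint, fix $i$ with $\kappa_i<k$ and sum over $\kappa_j=k$ in the same way. The resulting bound is $\frac2{\sqrt3}\sum_k\phi_k\alpha_{k-1}\le4\sqrt{\Gamma/3}$.

Collecting all contributions and using $\Gamma\ge m\ge1$, we conclude that

$$K/4\le4\sqrt m+4\Gamma+5\big(32\Gamma+24\sqrt{\Gamma/3}\big)\le238\,\Gamma.\qquad\square$$

## 7. Proof of Theorem 3.2

**Feasibility.** Theorem 3.1 gives $\|u\|_{\rm res}\le1$. Since $s\in\mathcal Y$ and step 2 keeps each prefix extendable, that step is always defined, and $y^j\in\mathcal Y$. Thus $x^j=y^j+u$ meets demand and has margin 1. If $a^j$ meets demand and has margin 3, then $a^j-u\in\mathcal Y$, and induction on $t$ gives $x^j=a^j$.

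The convex combination $x_t$ meets demand and the capacity limits. Moreover,

$$x_t-x_{t-1}=\lambda_t(x^1_t-x^1_{t-1})+(1-\lambda_t)(x^2_t-x^2_{t-1})+(\lambda_t-\lambda_{t-1})(x^1_{t-1}-x^2_{t-1}).$$

Coordinate $i$ has magnitude at most $R_i-r_i+(\overline x_i-\underline x_i)/W\le R_i$.

**Cost.** Let $J(t)$ be the sum, over $t'\le t$, of the round-$t'$ cost of $x^{j_{t'}}$, plus $\Delta$ for each change of index so far. If $j_{t-W}=\dots=j_t$, then RampML pays exactly the selected trajectory's cost in round $t$. Otherwise it pays at most $B$ more. Each change affects at most $W$ rounds, so RampML pays at most $J(T)$.

Step 3 maintains $2\Delta N\le\epsilon C_1(t)$, and there have been at most $2N$ changes. If $t'\le t$ is the latest time with $j_{t'}=2$, then the rounds with index 2 contribute at most $C_2(t')<\delta C_1(t')\le\delta C_1(t)$. Therefore

$$J(t)\le(1+\epsilon+\delta)C_1(t)\quad\text{for all }t, \tag{7.1}$$

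which gives the first bound.

For the second, let $t_0\ge0$ be the last time with $C_2(t_0)\ge\delta C_1(t_0)$, and let $t_1\ge t_0$ be the last time with index 1. The index cannot return to 1 after $t_0$. It therefore equals 1 throughout $[t_0,t_1]$, and $N$ is constant there. If $t_1>t_0$, the switching test failed at $t_1$, so

$$\epsilon C_1(t_1)<2\Delta(N+1)\le\epsilon C_1(t_0)+2\Delta.$$

In either case,

$$J(T)\le J(t_0)+2\Delta/\epsilon+\Delta+C_2(T)-C_2(t_0).$$

By (7.1), $J(t_0)\le(1+\frac{1+\epsilon}\delta)C_2(t_0)$, and the second bound follows. $\square$

## 8. Proof of Theorem 4.1

### 8.1. A commitment game

Fix a matrix $A$ with $n$ columns and an amplitude $\theta>0$. A *play* is a sequence $y^1,\dots,y^n\in[-\theta,\theta]^n$ such that $y^{k+1}_i=y^k_i$ whenever $i\le k$. A *strategy* commits at stage $k$ to a number $z_k$ that depends only on the observations $Ay^1,\dots,Ay^k$. It is *balanced* if $Az=Ay^n$ on every play.

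**Lemma 8.1.** *Suppose that, for every fleet with matrix $A$ and every horizon, some policy with lookahead $w$ has reserve factor $K$. Then there is a balanced strategy with $|z_k|\le\theta K$ on every play. If the policies are linear, the strategy can be taken to be linear.*

*Proof.* For an integer $\gamma\ge2$, put $T_k=\gamma^{n-k+1}$, $c_k=1$ and $r_k=2/T_k$. Given a play, set $y^0=0$. For $k=1,\dots,n$, move linearly from $y^{k-1}$ to $y^k$ in $T_k$ steps, arriving at time $t_k$, and then rest for $w$ steps. Only units $i\ge k$ move in stage $k$, and their speed is at most $2\theta/T_k\le\theta r_i$. This trajectory uses at most $\theta$ times the reserve.

Give the policy the image of this trajectory under $A/\theta$, and multiply its response by $\theta$ to obtain $u$. Then $\|u\|_{\rm res}\le\theta K$, and $z_k^\gamma=u_{t_k,k}$ depends only on $Ay^1,\dots,Ay^k$. At the final time $T$ we have $Au_T=Ay^n$, while

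$$|u_{T,k}-z_k^\gamma|\le\theta Kr_k(T-t_k)\le\frac{2\theta K}{T_k}\Big(\frac{2T_k}\gamma+nw\Big)\longrightarrow0\quad\text{as }\gamma\to\infty.$$

Define $z_k$ as the limit of the bounded sequence $z_k^\gamma$ along one fixed free ultrafilter. This strategy is balanced. The limit preserves the bound, the dependence on observations, and linearity. $\square$

### 8.2. Proof of part (a)

It suffices to combine Lemma 8.1 with the following lemma, which gives $3K\ge m/2$.

**Lemma 8.2.** *Let $\theta=3$. For each $m\ge0$ there is a matrix $A_m$ with $m$ independent rows such that, against any balanced strategy, some play has an index $i$ with $y^n_i=0$ and $|z_i|\ge m/2$.*

*Proof.* For $m=0$, use one unit, no rows, and the zero play. Now suppose $A_m$ has columns $v_1,\dots,v_n$. Put $b=4m+7$ and

$$\pi=(2^{1-b}-1,\,1,\dots,1)\in\mathbb R^b,\qquad \Omega=\sum_s\pi_s\ge b-2.$$

Then $\sum_s2^{-s}\pi_s=0$. Divide the indices $1,\dots,nb$ into $n$ consecutive blocks of length $b$. For $s$ in block $j$, let column $s$ of $A_{m+1}$ be $(v_j/\Omega,\,2^{-s})$. The new row is independent of the others, which are constant on blocks.

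Lift $y\in\mathbb R^n$ to $\tilde y=(y_1\pi,\dots,y_n\pi)$, so that $A_{m+1}\tilde y=(A_my,0)$. Lift a play by presenting the lift of $y^j$ at all stages of block $j$. The new row is zero on lifted plays and so reveals nothing. Hence a balanced strategy $z$ for $A_{m+1}$ induces a balanced strategy for $A_m$,

$$\bar z_j=\Omega^{-1}\sum_{s\in\text{block }j}z_s.$$

By induction, there are a play and an index $j$ with $y^j_j=y^n_j=0$ and $|\bar z_j|\ge m/2$.

Let block $j$ be $\{s_0,\dots,s_1\}$, let $\tilde y$ be the lift of $y^j$, and let $z$ denote the commitments on the lifted play. The vector $\tilde y$ vanishes on block $j$, and $\sum_{i<s}2^{-i}\tilde y_i=0$ for $s_0\le s\le s_1+1$. For these $s$, define

$$\eta_s=-2^{s-1}\sum_{i<s}2^{-i}z_i.$$

Then $z_s=2\eta_s-\eta_{s+1}$ on block $j$.

Put $E=(m+1)/2$. Suppose, for a contradiction, that on every play each commitment at an index whose final value is zero has magnitude below $E$.

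First, fix $s_0\le s\le s_1+1$. Follow the lifted play through stage $s-1$, and from stage $s$ onward set all coordinates $i\ge s$ to zero. The resulting commitments $z'$ agree with $z$ before $s$. Balance in the last row gives

$$\sum_{i\ge s}2^{-i}z_i'=2^{1-s}\eta_s.$$

Since $\sum_{i\ge s}2^{-i}\le2^{1-s}$, we obtain $|\eta_s|\le E$.

Next, fix $s_0<s<s_1$. At stage $s-1$, add $\pm(1,-3,2)$ to coordinates $s-1,s,s+1$. These coordinates were zero and may still be changed at that stage. They lie in one block, and

$$1-3+2=0=1-\tfrac32+\tfrac24,$$

so the added vector is in the kernel of $A_{m+1}$. The commitments before $s$ are therefore unchanged. From stage $s$ onward, again set all coordinates $i\ge s$ to zero. Balance now gives

$$\sum_{i\ge s}2^{-i}z_i'=2^{1-s}(\eta_s\pm1).$$

Both signs are available, so $|\eta_s|\le E-1$.

Finally, $\sum_{s=s_0}^{s_1}z_s=2\eta_{s_0}+\sum_{s_0<s\le s_1}\eta_s-\eta_{s_1+1}$. Hence

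$$|\bar z_j|\le\frac{4E+(b-2)(E-1)}{b-2}=E-1+\frac{2m+2}{4m+5}<\frac m2,$$

a contradiction. $\square$

### 8.3. Proof of part (b)

Let $H$ be an $m\times m$ Hadamard matrix with columns $h_k$. Take $A=[H\ \ I]$ and $\theta=1$. For $g\in[-1,1]^m$, consider the play that presents

$$(g_1,\dots,g_k,0,\dots,0;\ -g_kh_k)$$

at stage $k\le m$, and $(g;0)$ at all later stages. Under a balanced linear strategy, the last $m$ commitments equal $Pg$ for some matrix $P$.

When $g$ is the $k$th coordinate vector, the first $k$ observations vanish, so $z_1=\dots=z_k=0$. Balance reads $\sum_{k<l\le m}z_lh_l+Pg=h_k$. Taking the inner product with $h_k$ gives $h_k^\top Pg=m$.

Every column of $P$ thus has $\ell_1$ norm at least $m$, and so does some row. Choosing $g$ to match that row's signs forces a commitment of size at least $m$. Lemma 8.1 completes the proof. $\square$
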